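# A SHORT PROOF OF THE COMPLETE CONSISTENCY AND CONVERGENCE RATES OF THE NEAREST NEIGHBOR DENSITY ESTIMATOR FOR WOD SAMPLES

Claude

*Autonomous unpublished manuscript*

*Abstract.* Chen, Tang and Hao proved four theorems on the nearest neighbor density estimator for identically distributed, widely orthant dependent (WOD) samples. Under growth conditions on the number of neighbors, they give complete consistency at continuity points, its uniform version for uniformly continuous densities, and rates under Lipschitz conditions. We derive all four, with unchanged hypotheses and conclusions, from one finite-sample inequality. The proof is self-contained. Its probabilistic part consists of Markov's inequality and a union bound, and the rest is a deterministic estimate of the mass of the nearest neighbor interval.

*Mathematics subject classification (2020):* 62G05, 62G07.

*Keywords and phrases:* WOD samples, nearest neighbor estimator, complete consistency, convergence rate, factorial moment.

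## 1. Introduction

The nearest neighbor method estimates a density from the length of the interval needed to capture a given number of observations. Let $X_1,X_2,\ldots$ be real random variables with a common density $f$, and let $1\leqslant k_n\leqslant n$ be integers. Write $a_n(x)$ for the $k_n$-th smallest of the distances $|X_1-x|,\ldots,|X_n-x|$. The estimator of Loftsgaarden and Quesenberry [1] is

$$f_n(x)=\frac{k_n}{2na_n(x)}, \tag{1.1}$$

with $f_n(x)=\infty$ if $a_n(x)=0$.

For independent samples, weak consistency goes back to [1]. Moore and Henrichon [2] proved uniform convergence in probability; Devroye and Wagner [3] proved uniform almost sure convergence; Moore and Yackel [4] showed how to transfer consistency theorems from kernel estimators; Dasgupta and Kpotufe [5] gave finite-sample bounds. For dependent samples, Yang [6] treated negatively associated variables, Wang and Hu [7] treated WOD variables, and Wang and Wu [8] treated $m$-extended negatively dependent variables. The work closest to ours is that of Chen, Tang and Hao [9], who sharpened the rates of [6, 7] and allowed faster growth of the dominating coefficients. The dependence condition is due to Wang, Wang and Gao [10].

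DEFINITION 1.1. The sequence $\{X_n,n\geqslant1\}$ is *widely orthant dependent* (WOD), with dominating coefficients $g_U(n)$ and $g_L(n)$, if

$$P\Big(\bigcap_{i=1}^n\{X_i>x_i\}\Big)\leqslant g_U(n)\prod_{i=1}^nP(X_i>x_i),\qquad P\Big(\bigcap_{i=1}^n\{X_i\leqslant x_i\}\Big)\leqslant g_L(n)\prod_{i=1}^nP(X_i\leqslant x_i)$$

for every $n$ and all real $x_1,\ldots,x_n$. We put $g(n)=\max\{g_U(n),g_L(n)\}$, which is at least $1$.

Independent and negatively associated sequences satisfy this with $g\equiv1$, and bounded $g$ corresponds to extended negative dependence.

Our aim is a simpler proof of Theorems 3.1–3.4 of [9]. The proof there quotes a Bernstein-type inequality for WOD variables [11], the stability of WOD under monotone maps, and a discretization lemma. For each theorem, it compares $a_n(x)$ with two deterministic radii adapted to the desired error, and covers the exceptional event by four others. We work at the random radius $a_n(x)$ itself, which makes the auxiliary radii and the decompositions of events unnecessary. This gives one explicit error bound, (3.1) below, valid for every density and at all points simultaneously. Three of the theorems can be read off from it, and the fourth takes one more substitution. A count of tuples replaces both the Bernstein-type inequality and the stability property.

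Several ingredients are known. The counting argument is that of Schmidt, Siegel and Srinivasan [12]; see also Linial and Luria [13]. The quantile grid is the usual one from the Glivenko–Cantelli theorem, and is also used in [6, 9]. For independent samples, the mass of the nearest neighbor interval is compared with $k_n/n$ in [1, 2], and error bounds are deduced from a single event controlling all balls in [5]. Our contribution is Lemma 2.2, which treats large and small values of $f$ together, and the resulting short route to the four theorems.

As in [9], $\log x=\ln\max(x,e)$. For a Borel set $J$, let $\mu(J)=\int_Jf$, and let $N(J)$ be the number of $i\leqslant n$ with $X_i\in J$. We write

$$q_n=\frac{k_n}{n},\qquad \tau_n=\frac{\sqrt{n\log(ng(n))}}{k_n},\qquad \omega_x(h)=\sup_{|y-x|\leqslant h}|f(y)-f(x)|\in[0,\infty].$$

We call $f$ *locally Lipschitz at $x$* if $\omega_x(h)\leqslant Lh$ for some $L$ and all small $h$. "For large $n$" always refers to a nonrandom threshold.

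## 2. Preliminary lemmas

The dependence assumption is used only in the first lemma.

LEMMA 2.1. *Let $\{X_n,n\geqslant1\}$ be WOD with common density $f$. For each $n$ there is an event $E_n$, with $P(E_n^c)\leqslant2n^{-3}$, on which every bounded interval $J$ satisfies*

$$|N(J)-n\mu(J)|\leqslant12\sqrt{n\log(ng(n))}=12\tau_nk_n.$$

*Proof.* Put $r=\lceil2\sqrt{n\log(ng(n))}\,\rceil$. Let $H$ be a half-line $(-\infty,t]$ or $(t,\infty)$, and let $p=\mu(H)$. We claim that

$$P\big(N(H)\geqslant np+2r\big)\leqslant n^{-4}. \tag{2.1}$$

We may assume $np+2r\leqslant n$, since otherwise the event is empty. Sending the unused $x_i$ to $\pm\infty$ in Definition 1.1 shows that any $r$ of the variables $X_1,\ldots,X_n$ all lie in $H$ with probability at most $g(n)p^r$. The number of ordered $r$-tuples of distinct indices for which this happens is

$$N(H)\,(N(H)-1)\cdots(N(H)-r+1).$$

It has mean at most $g(n)(np)^r$, and it is at least $(np+r)^r$ on the event in (2.1). By Markov's inequality, that event has probability at most

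$$g(n)\Big(\frac{np}{np+r}\Big)^r\leqslant g(n)\Big(1-\frac rn\Big)^r\leqslant g(n)e^{-r^2/n}\leqslant n^{-4}.$$

Now choose $H_j=(-\infty,t_j]$ with $\mu(H_j)=j/n$ for $0<j<n$, and put $H_0=\emptyset$, $H_n=\mathbb R$. Let $E_n$ be the event that $|N(H_j)-j|\leqslant2r-1$ for all $j$. Applying (2.1) to $H_1,\ldots,H_{n-1}$ and their complements gives $P(E_n^c)\leqslant2n^{-3}$.

Any left half-line $H$, open or closed, lies between some $H_{j-1}$ and $H_j$, so $|N(H)-n\mu(H)|\leqslant2r$ on $E_n$. A bounded interval is the difference of two nested left half-lines, and $4r\leqslant12\sqrt{n\log(ng(n))}$. $\square$

The second lemma is deterministic, and allows ties among the sample points.

LEMMA 2.2. *Let $0\leqslant\eta\leqslant1/2$, and suppose that $|N(J)-n\mu(J)|\leqslant\eta k_n$ for every bounded interval $J$. Then, for every $x$,*

$$|f_n(x)-f(x)|\leqslant2\eta f(x)+2\omega_x(a_n(x)) \tag{2.2}$$

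*and*

$$|f_n(x)-f(x)|\leqslant2\eta f(x)+2\omega_x(\sqrt{q_n})+\sqrt{q_n}. \tag{2.3}$$

*Proof.* Write $a=a_n(x)$. The interval $[x-a,x+a]$ contains at least $k_n$ sample points, while $(x-a,x+a)$ contains fewer than $k_n$. Both have the same $\mu$-mass $m$, so

$$|m-q_n|\leqslant\eta q_n.$$

In particular $m>0$, and hence $a>0$. Divide by $2a$. Since $q_n/(2a)=f_n(x)$, and $m/(2a)$ is the average of $f$ over the interval, we get

$$|f_n(x)-f(x)|\leqslant\eta f_n(x)+\omega_x(a)\leqslant\eta f(x)+\tfrac12|f_n(x)-f(x)|+\omega_x(a).$$

This gives (2.2).

Put $h=\sqrt{q_n}$. If $a\leqslant h$, then (2.3) follows from (2.2). If $a>h$, then

$$f_n(x)=\frac{h^2}{2a}\leqslant h\qquad\text{and}\qquad 2h\big(f(x)-\omega_x(h)\big)\leqslant\int_{x-h}^{x+h}f\leqslant m\leqslant2h^2.$$

Thus $f_n(x)$ and $f(x)$ both lie in $[0,\omega_x(h)+h]$, and (2.3) holds again. $\square$

## 3. Main results and their proofs

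Throughout this section, $\{X_n,n\geqslant1\}$ is WOD with common density $f$. Whenever $\tau_n\leqslant1/24$, Lemma 2.2 applies on $E_n$ with $\eta=12\tau_n$. So, on an event of probability at least $1-2n^{-3}$,

$$|f_n(x)-f(x)|\leqslant24\tau_nf(x)+2\omega_x(\sqrt{q_n})+\sqrt{q_n}\qquad\text{for all }x\in\mathbb R. \tag{3.1}$$

The theorems below are numbered as in [9]. Each assumes $\tau_n\to0$, which is the same as $k_n^2/[n\log(ng(n))]\to\infty$, so (3.1) is available for large $n$. Because $\sum_nP(E_n^c)<\infty$, *it suffices to prove each error bound on $E_n$ for large $n$.* The almost sure statements then follow from the Borel–Cantelli lemma.

We begin with the results at a fixed point.

THEOREM 3.1. *Suppose that $k_n/n\to0$, $\tau_n\to0$, and $f$ is continuous at $x$. Then, for every $\varepsilon>0$,*

$$\sum_{n=1}^\infty P\big(|f_n(x)-f(x)|>\varepsilon\big)<\infty.$$

*Proof.* The right side of (3.1) is nonrandom and tends to $0$. $\square$

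THEOREM 3.2. *Suppose that $k_n=O(n^{3/4}\log^{1/4}(ng(n)))$, $\tau_n\to0$, and $f$ is locally Lipschitz at $x$ with $f(x)>0$. Then, for every sufficiently large $D$,*

$$\sum_{n=1}^\infty P\big(|f_n(x)-f(x)|>D\tau_n\big)<\infty.$$

*In particular, almost surely $|f_n(x)-f(x)|\leqslant D\tau_n$ for all but finitely many $n$.*

*Proof.* The first assumption says exactly that $q_n=O(\tau_n)$. So the right side of (3.1) tends to $0$. On $E_n$, for large $n$, we therefore have $f_n(x)\geqslant f(x)/2$, that is, $a_n(x)\leqslant q_n/f(x)$. Substituting this in (2.2) gives

$$|f_n(x)-f(x)|\leqslant24\tau_nf(x)+\frac{2Lq_n}{f(x)}=O(\tau_n).\qquad\square$$

REMARK 3.1. The case $f(x)=0$ of Theorem 3.1 needs no separate treatment. Neither proof requires $f$ to be bounded on $\mathbb R$, a property used in the proof of Theorem 3.2 in [9].

We turn to the uniform results. A uniformly continuous density is bounded: choose $h>0$ with $\sup_x\omega_x(h)\leqslant1$, and note that $2h(f(x)-1)\leqslant\int f=1$.

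THEOREM 3.3. *Suppose that $k_n/n\to0$, $\tau_n\to0$, and $f$ is uniformly continuous. Then, for every $\varepsilon>0$,*

$$\sum_{n=1}^\infty P\Big(\sup_x|f_n(x)-f(x)|>\varepsilon\Big)<\infty.$$

*In particular, $\sup_x|f_n(x)-f(x)|\to0$ almost surely.*

*Proof.* The right side of (3.1) tends to $0$ uniformly in $x$. $\square$

THEOREM 3.4. *Suppose that $k_n=O(n^{2/3}\log^{1/3}(ng(n)))$, $\tau_n\to0$, and $f$ is Lipschitz on $\mathbb R$. Then, for every sufficiently large $D$,*

$$\sum_{n=1}^\infty P\Big(\sup_x|f_n(x)-f(x)|>D\tau_n\Big)<\infty.$$

*In particular, almost surely $\sup_x|f_n(x)-f(x)|\leqslant D\tau_n$ for all but finitely many $n$.*

*Proof.* The first assumption says exactly that $q_n=O(\tau_n^2)$. If $L$ is the Lipschitz constant, the right side of (3.1) is at most $24\tau_n\sup f+(2L+1)\sqrt{q_n}=O(\tau_n)$. $\square$

Choosing $k_n$ of the largest permitted order gives the explicit rates of [9].

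COROLLARY 3.1. *Suppose that $\log g(n)=o(n)$.*

(i) *If $f$ is locally Lipschitz at $x$, $f(x)>0$ and $k_n=\lfloor n^{3/4}\log^{1/4}(ng(n))\rfloor$, then the conclusions of Theorem 3.2 hold with $n^{-1/4}\log^{1/4}(ng(n))$ in place of $\tau_n$.*

(ii) *If $f$ is Lipschitz on $\mathbb R$ and $k_n=\lfloor n^{2/3}\log^{1/3}(ng(n))\rfloor$, then the conclusions of Theorem 3.4 hold with $n^{-1/6}\log^{1/6}(ng(n))$ in place of $\tau_n$.*

*Proof.* In each case $\tau_n$ is asymptotic to the stated rate, which tends to $0$. $\square$

REMARK 3.2. For these choices of $k_n$, the condition $\log g(n)=o(n)$ is equivalent to $\tau_n\to0$. It is left implicit in Corollaries 3.1 and 3.2 of [9], and the following example shows that it cannot be dropped.

Let $\mu$ be the standard normal law, and let $B$ be the symmetric interval with $\mu(B)=1/5$. With probability $1/5$, let all the $X_i$ equal a single draw $Y$ from $\mu(\cdot\mid B)$. Otherwise, draw them independently from $\mu(\cdot\mid B^c)$. Each $X_i$ has law $\mu$. The sequence is WOD with $g(n)=(5/2)^n$, because every half-line meeting $B$ has mass at least $2/5$ and $\mu(\cdot\mid B^c)\leqslant\frac54\mu$. In both (i) and (ii), $q_n$ and the stated rate now tend to positive constants. On the first alternative $f_n(0)=q_n/(2|Y|)$, and $1/|Y|$ is unbounded. Hence, for every $D$, the error probabilities at $x=0$ fail to tend to $0$.
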